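# Resilient Sample-and-Hold Control under Denial-of-Service: Any Duty Cycle below One, with Asymptotically Optimal Overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stabilizable linear process that is not open-loop stable, controlled by state feedback over a network subject to Denial-of-Service (DoS). The actuator only holds the last value received. As in De Persis and Tesi (2014), DoS intervals last at least $\tau_*>0$ and cover at most $\kappa+t/\tau$ of $[0,t]$. Their stability condition forces $\tau>2$. We show that the same loop tolerates any $\tau>1$, with a static gain chosen from $\tau$ and $\tau_*$, and we determine the price. For fixed $\kappa>0$, $\tau_*$ and a fixed admissible decay rate, the least overshoot $\alpha_*$ achievable by any deterministic causal controller satisfies

$$\ln\alpha_*\sim\frac{\nu\kappa}{(\tau-1)\tau_*}\,\ln\frac1{\tau-1}\qquad(\tau\downarrow1),$$

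where $\nu$ is the controllability index of the modes slower than that rate. The static gain attains this law. We also give a single acknowledgment-based logic that may raise its sampling rate but uses no attack parameter. It tolerates every $\tau>1$ and attains the same law, with $\kappa$ increased by an amount proportional to its base sampling period.

## 1. Introduction

When a feedback loop is closed over a network, an adversary can disrupt it simply by preventing packets from arriving. A deterministic description of such DoS attacks was proposed by De Persis and Tesi (2014). It bounds the length of each interruption from below and the average fraction of interrupted time from above, and leaves the attack otherwise free. They proved that static state feedback with an event-based update rule is exponentially stable if this fraction is below a gain-dependent threshold. The result was extended to disturbances and to constraints on DoS frequency by De Persis and Tesi (2015).

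For a process that is not open-loop stable, the threshold of the 2014 theorem is below one half for every gain (Remark 1). Later work raised the tolerance by equipping the actuator. Feng and Tesi (2017a) place a predictor at the actuator and obtain the best possible condition for a fixed transmission period. Feng and Tesi (2017b) approach that condition remotely, with an actuator buffer whose size grows with the strength of the attack.

This paper returns to the actuator that only holds its input. It makes three contributions.

1. The original loop tolerates any duty cycle below one, if the gain is designed for that duty cycle and for the shortest DoS length (Theorem 1).
2. The resulting overshoot is asymptotically optimal among all deterministic causal controllers, including the constant in its exponent (Theorem 2). For single-input processes the second-order term is also optimal, except for isolated values of the shortest DoS length. This is the central result.
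3. One logic, designed from the process alone, handles all attack parameters (Theorem 3). Under the DoS model of De Persis and Tesi (2015), it gives input-to-state stability for every finite frequency and every duty cycle below one.

All three concern networks on which the transmission rate can be chosen. We claim no improvement on Feng and Tesi (2017a) at a prescribed rate.

Several ingredients have precedents. Foroush and Martínez (2012) use high-gain pole placement against a periodic jammer of known period, for single-input processes. The passage from such gains to average constraints follows the dwell-time arguments of Hespanha and Morse (1999) and Zhai et al. (2001). The polynomial cost of fast control is classical (Seidman, 1988; Sussmann and Kokotović, 1991). Deadbeat control and the controllability index are used against DoS by Liu et al. (2022).

The closest work on unknown attacks is that of Sun et al. (2025, 2026), who estimate DoS duration and frequency online. In the 2026 paper, the input is zeroed after a loss, the attack satisfies further regularity conditions, and the tolerance is limited by the largest gain in a finite bank. We know of no earlier lower bound on the overshoot under this DoS model that holds for all causal controllers.

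Section 2 describes the framework. Section 3 gives the stability result and its converse. Section 4 treats finite sampling rates and unknown attacks. The gains are constructed in Appendix A, and the remaining proofs are in Appendix B.

## 2. Framework and problem overview

The process is

$$\dot x(t)=Ax(t)+Bu(t).\tag{1}$$

A desired decay rate $\beta>0$ is fixed throughout. Norms $\|\cdot\|$ are Euclidean or spectral.

**Assumption 1.** In suitable coordinates, $x=(x_1,x_2)$ with $\dot x_i=A_ix_i+B_iu$. The eigenvalues of $A_1$ have real part greater than $-\beta$, and those of $A_2$ have real part less than $-\beta$. The dimension $p$ of $x_1$ is positive, and $(A_1,B_1)$ is controllable. □

The block $x_2$ may be absent. If $(A,B)$ is stabilizable and $A$ is not Hurwitz, Assumption 1 holds for all small $\beta$. We work in these coordinates, which changes overshoots only by a constant factor. Let $\nu$ be the least integer such that $[B_1,\ A_1B_1,\ \dots,\ A_1^{\nu-1}B_1]$ has rank $p$, and put

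$$G(s):=\int_0^se^{A_1r}B_1\,dr.$$

A DoS sequence is a finite or locally finite family of intervals $H_n=[h_n,h_n+\tau_n[$, with $h_0\ge0$ and $h_n+\tau_n<h_{n+1}$. A transmission fails exactly when it is attempted in some $H_n$. Let $\Xi(s,t)$ be the part of $[s,t]$ covered by DoS, and let $\Theta(s,t)$ be the remaining, *free*, part. Let $n(s,t)$ be the number of $h_n$ in $[s,t[$. The attack model is that of De Persis and Tesi (2014), with the lower bound on the lengths given a name.

**Assumption 2.** For constants $\kappa\ge0$ and $\tau,\tau_*>0$,

$$\tau_n\ge\tau_*\ \text{ for all }n,\qquad|\Xi(0,t)|\le\kappa+\frac t\tau\ \text{ for all }t\ge0.\tag{2}$$

□

We also refer to the model of De Persis and Tesi (2015), which allows arbitrarily short intervals and single pulses, and requires

$$|\Xi(s,t)|\le\kappa+\frac{t-s}\tau,\qquad n(s,t)\le\eta+\frac{t-s}{\tau_D}\qquad\text{for all }0\le s\le t.\tag{3}$$

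If $\tau_n\ge\tau_*$ for all $n$, the second inequality holds with $\eta=1$ and $\tau_D=\tau_*$.

**Definition 1.** A *causal controller* assigns a piecewise continuous input to each initial state and each DoS sequence, subject to two conditions:

- the input on $[0,t[$ depends only on $x(0)$ and on the DoS status on $[0,t[$;
- $u=u(h_n^-)$ on each $H_n$, with $u(0^-):=0$. □

Such a controller may be nonlinear, dynamic and time-varying. It may know $\kappa$, $\tau$ and $\tau_*$, and it may monitor the channel continuously.

### 2.1 Problem overview

We seek global exponential stability (GES) in the form

$$\|x(t)\|\le\alpha e^{-\beta t}\|x(0)\|\qquad\text{for all }t\ge0\text{ and all }x(0).\tag{4}$$

**Definition 2.** The *optimal overshoot* $\alpha_*(\kappa,\tau,\tau_*)$ is the infimum of the $\alpha$ for which some causal controller ensures (4) for every DoS sequence satisfying (2). □

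If $\tau\le1$, then (2) allows an arbitrarily long initial DoS interval, on which $u=0$. Hence $\alpha_*=\infty$, and $\tau>1$ is the most one can hope for.

In the loop of De Persis and Tesi (2014), $u=K\xi$, where $\xi$ is the last sample of $x$ successfully transmitted, or zero if there is none. The update rule, adapted from Tabuada (2007), enforces

$$\|\xi(t)-x(t)\|\le\sigma\|x(t)\|\qquad\text{at all free times }t.\tag{5}$$

One way to do so is to transmit at the start of each free interval, and then periodically with a small enough period. Suppose that $\|e^{(A+BK)t}\|\le\mu e^{-\lambda t}$ and $\sigma\mu\|BK\|<\lambda$. Their Theorem 1 gives GES, at some positive rate, when

$$\tau>\frac{\lambda+\rho_*}{\lambda-\sigma\mu\|BK\|},\tag{6}$$

where $\rho_*$ bounds the growth rate during DoS.

**Remark 1.** The definition of $\rho_*$ in that paper implies $\lambda+\rho_*\ge(2+\sigma)\mu\|BK\|$. Gronwall's inequality gives $\|e^{At}\|\le\mu e^{(\mu\|BK\|-\lambda)t}$, so $\mu\|BK\|\ge\lambda$ unless $A$ is Hurwitz. The right side of (6) then exceeds $2$ for every $K$. Remark 5 of that paper suggests that a high gain can accommodate any $\tau>1$, but this cannot be deduced from (6). □

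## 3. Main results

We first show that $\alpha_*$ is finite for all $\tau>1$, and then find how it grows as $\tau\downarrow1$. Symbols $C_0,C_1,\dots$ denote constants that depend only on $A$, $B$ and $\beta$.

### 3.1 Stability analysis

Condition (6) turns the effect of a held input into an exponential growth rate, which is therefore at least of the order of the gain. We charge this effect once per DoS interval instead, so that only the logarithm of the gain enters.

For the moment, let $(A,B)$ be any pair and $K$ any stabilizing gain. Let $V$ be a norm such that

$$\|x\|\le V(x)\le\mu\|x\|,\qquad V(e^{(A+BK)t}x)\le e^{-\lambda t}V(x)\quad(t\ge0).\tag{7}$$

Let $\gamma\ge1$ and $\rho\ge0$ be such that

$$V\Big(e^{As}x+\int_0^se^{Ar}BK\xi\,dr\Big)\le\gamma e^{\rho s}V(x)\quad(s\ge0)\tag{8}$$

whenever $\xi=0$ or $\|\xi-x\|\le\sigma\|x\|$.

**Lemma 1.** Let $0<\omega\le\lambda-\sigma\mu\|BK\|$, and let $\tau_n\ge\tau_*$ for all $n$. Under (5), (7) and (8),

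$$\|x(t)\|\le E(t)\|x(0)\|,\qquad\|u(t)\|\le(1+\sigma)\|K\|E(t)\|x(0)\|,$$

where

$$E(t):=\mu\gamma\exp\Big[\Big(\omega+\rho+\frac{\ln\gamma}{\tau_*}\Big)|\Xi(0,t)|-\omega t\Big].\tag{9}$$

□

Take $V(x)=\sup_{t\ge0}e^{\lambda t}\|e^{(A+BK)t}x\|$. The estimate of the DoS term in De Persis and Tesi (2014, Section 3.1) then gives (8) with $\gamma=1$ and $\rho=\rho_*$, so Lemma 1 recovers condition (6). We make a different choice, in which $\rho$ does not depend on the gain.

**Lemma 2.** There is $C_0\ge1$ such that for each $\omega\ge1$ there are a gain $K_\omega$ and a norm $V_\omega$ on $\mathbb R^p$ with

$$\begin{gathered}\|z\|\le V_\omega(z)\le C_0\omega^{\nu-1}\|z\|,\qquad\|K_\omega z\|\le C_0\,\omega V_\omega(z),\\ V_\omega(e^{(A_1+B_1K_\omega)t}z)\le e^{-2\omega t}V_\omega(z)\quad(t\ge0).\end{gathered}\tag{10}$$

□

In particular, $\|K_\omega\|\le C_0^2\omega^\nu$. We apply Lemma 1 to $(A_1,B_1)$ with

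$$\lambda=2\omega,\qquad\mu=C_0\omega^{\nu-1},\qquad0<\sigma\le\sigma_\omega:=\min\Big\{1,\frac1{C_0^3\|B_1\|}\Big\}\,\omega^{2-2\nu}.$$

Then $\sigma\mu\|B_1K_\omega\|\le\omega$, as required. If $\xi=0$ or $\|\xi-z\|\le\sigma\|z\|$, then

$$\|K_\omega\xi\|\le C_0\omega V_\omega(z)+C_0^2\omega^{2-\nu}\|z\|\le2C_0^2\,\omega V_\omega(z).$$

From now on $\rho:=\|A_1\|+1$, so that $\|e^{A_1s}\|\le e^{\rho s}$ and $\|G(s)\|\le\|B_1\|e^{\rho s}$. Hence (8) holds with

$$\gamma=C_1\omega^\nu,\qquad C_1:=C_0(1+2C_0^2\|B_1\|).\tag{11}$$

This leads to the following result.

**Theorem 1.** Let Assumption 1 hold, and let $\omega>\max\{1,\beta\}$. Apply the gain $K_\omega$ to the last successfully transmitted sample of $x_1$, with rule (5) imposed on $x_1$ and $\sigma\le\sigma_\omega$. Then (4) holds with

$$\alpha=C_2\,\omega^{3\nu}e^{\kappa\tau\omega}$$

for every DoS sequence satisfying Assumption 2 with

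$$\tau\ge\frac{\omega+\rho+\tau_*^{-1}\ln(C_1\omega^\nu)}{\omega-\beta}.\tag{12}$$

The right side of (12) tends to $1$ as $\omega\to\infty$. Thus, for every $\tau>1$ and $\tau_*>0$, one static gain works for all $\kappa$. □

**Remark 2.** The dependence of the gain on $\tau_*$ cannot be removed. Take $\dot x=u$, $K=-k<0$ and $\sigma\le0.1$. Alternate free intervals of length $1/(2k)$ with DoS intervals of length $4/k$, so that $\tau=9/8$. Each period multiplies $|x|$ by at least $e^{-(1+\sigma)/2}(3-4\sigma)>1$, whatever $k$ is. □

### 3.2 The optimal overshoot

The overshoot in Theorem 1 grows very quickly as $\tau\downarrow1$. We now show that this is due to the actuator, and that no other controller avoids it. Put

$$\ell:=\ln\frac1{\tau-1}.$$

Asymptotic notation refers to $\tau\downarrow1$ with all other data fixed.

By the definition of $\nu$, there is a unit row vector $c$ such that

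$$cA_1^jB_1=0\quad(0\le j\le\nu-2),\qquad cA_1^{\nu-1}B_1\ne0.$$

The output $y:=cx_1$ is thus separated from the input by $\nu$ integrations.

The idea of the attack is to offer free intervals of length of order $\tau-1$. To change $y$ appreciably in such an interval, the controller needs an input of order $(\tau-1)^{-\nu}|y|$.

- If it applies such an input, the attacker jams at that instant. The actuator holds the large value for a time of about $\tau_*$, which multiplies $|y|$ by roughly $(\tau-1)^{-\nu}$. This uses about $(\tau-1)\tau_*$ of the allowance $\kappa$.
- If it does not, the attacker chooses a longer DoS interval that prevents decay at rate $\beta$. This uses none of the allowance.

The first event must therefore occur about $\kappa/((\tau-1)\tau_*)$ times. The proof makes this precise with a threshold that decays during each free interval.

**Theorem 2.** Let Assumption 1 hold, and fix $\kappa>0$ and $\tau_*>0$. As $\tau\downarrow1$,

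$$\nu\ell-(p-\nu)\ln\ell-O(1)\ \le\ \frac{(\tau-1)\tau_*}{\kappa}\,\ln\alpha_*(\kappa,\tau,\tau_*)\ \le\ \nu\ell+\nu\ln\ell+O(1).\tag{13}$$

If $u$ is scalar and $cG(\tau_*)\ne0$, then

$$\ln\alpha_*(\kappa,\tau,\tau_*)=\frac{\kappa}{(\tau-1)\tau_*}\big(\nu\ell+\nu\ln\ell+O(1)\big).\tag{14}$$

The upper bounds are attained by the static loop of Theorem 1. The lower bounds remain valid if the attacks must also satisfy (3), with $\eta=1$ and $\tau_D=\tau_*$. □

For scalar $u$, the function $cG(\cdot)$ is analytic and not identically zero. The condition for (14) therefore excludes only isolated values of $\tau_*$.

**Remark 3.** Suppose that the actuator could run an exact predictor, as in Feng and Tesi (2017a), and that transmission were attempted continuously. The first sample would arrive by time $\tau\kappa/(\tau-1)$, and the loop would be nominal afterwards. This gives $\ln\alpha=O(1/(\tau-1))$. By Theorem 2, giving up the predictor leaves the threshold $\tau>1$ unchanged but costs an unbounded factor, of order $\ell$, in the exponent of the overshoot. □

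## 4. Implementation and resilient control logics

Theorem 1 assumes an update as soon as each DoS interval ends, and its gain depends on $\tau$ and $\tau_*$. We remove these two requirements in turn.

### 4.1 Stability under finite sampling rate

The first requirement is handled by prolonging the DoS intervals, as in Theorem 2 of De Persis and Tesi (2014). Let $\Pi(s):=e^{A_1s}+G(s)K_\omega$. Since $\Pi(0)=I$, all small $\Delta>0$ satisfy

$$\|z-\Pi(s)z\|\le\sigma_\omega\|\Pi(s)z\|\qquad(0\le s\le\Delta,\ z\in\mathbb R^p).\tag{15}$$

**Proposition 1.** Let transmissions be attempted at the multiples of a period $\Delta$ satisfying (15). Then Theorem 1 holds, with the same $\alpha$, once the right side of (12) is multiplied by $1+\Delta/\tau_*$. □

### 4.2 A logic for unknown attacks

We now allow a disturbance and measurement noise:

$$\dot x=Ax+Bu+d,\qquad\hat x=x+v,\qquad\bar w:=\sup_t\|d(t)\|+\sup_t\|v(t)\|<\infty.$$

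The logic is located at the sensor, reads $\hat x$ and receives acknowledgments. Each packet carries one input value. The logic uses the following deadbeat sequences.

**Lemma 3.** There are $\bar\Delta\in\,]0,1]$ and $C_3$ with the following property. For each $\Delta\in\,]0,\bar\Delta]$ there are matrices $\Gamma_0(\Delta),\dots,\Gamma_{\nu-1}(\Delta)$, of norm at most $C_3\Delta^{-\nu}$, such that in (1) the input

$$u(t)=\Gamma_i(\Delta)x_1(0),\qquad t\in[i\Delta,(i+1)\Delta[,\quad0\le i<\nu,$$

gives $x_1(\nu\Delta)=0$. □

Put $\Gamma_\nu:=0$. Choose $\Delta_0\le\bar\Delta$ such that $1/\Delta_0$ is an integer, and let

$$\Delta_j:=\frac{\Delta_0}{2^j(j+1)^2}.$$

The logic operates in *cycles*, the first of which starts at time $0$.

1. A cycle starting at $s$ is divided into *stages* $[s+2^j-1,\ s+2^{j+1}-1[$, for $j=0,1,\dots$. In stage $j$, transmissions are attempted at its left endpoint and every $\Delta_j$ thereafter.
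2. At an attempt at time $t$, let $i$ be the number of consecutive successful attempts immediately preceding it in the same stage. The value sent is $\Gamma_i(\Delta_j)\hat x_1(t-i\Delta_j)$. A success with $i=\nu$ ends the cycle.
3. After a cycle ends at $t$, the next starts at the first of the times $t+\Delta_0,\ t+2\Delta_0,\dots$ at which $\hat x_1\ne0$. Nothing is sent in between.

No attack parameter appears in these rules. The periods are chosen so that $\sum_j2^j\Delta_j$ is finite, which bounds the free time that a cycle can waste. They also decrease slowly enough for the gains to have the order required by Theorem 2, up to logarithmic factors.

**Theorem 3.** Let Assumption 1 hold, and use the logic above. For $\tau_*>0$, put $\kappa_0:=2(\nu+1)\Delta_0(2+1/\tau_*)$.

(i) Let $\bar w=0$, and let Assumption 2 hold with any $\kappa\ge0$, $\tau>1$ and $\tau_*>0$. Then $x_1$ and $u$ vanish from time $L:=\tau(\kappa+\kappa_0)/(\tau-1)$ onwards. The attempts are separated by at least

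$$\Delta_{\min}:=\frac{\Delta_0}{(L+1)\big(1+\log_2(L+1)\big)^2}.\tag{16}$$

Moreover, (4) holds with one $\alpha$ for all sequences satisfying (2), and as $\tau\downarrow1$,

$$\ln\alpha\le\frac{\kappa+\kappa_0}{(\tau-1)\tau_*}\big(\nu\ell+2\nu\ln\ell+O(1)\big).\tag{17}$$

(ii) Let $\bar w=0$. Then (4) holds, with $\alpha$ depending on the sequence, for every DoS sequence with $\tau_n\ge\tau_*$ whose total free time exceeds $\kappa_0$.

(iii) Let (3) hold with any $\kappa,\eta\ge0$, $\tau>1$ and $\tau_D>0$. Then the time between attempts is bounded away from zero, and

$$\|x(t)\|\le\alpha e^{-\beta t}\|x(0)\|+\alpha'\bar w.$$

The constants depend only on $A$, $B$, $\beta$, $\Delta_0$ and the parameters in (3). □

**Remark 4.** For $\kappa>0$, the leading term of (17) exceeds the optimum by the factor $1+\kappa_0/\kappa$, which tends to $1$ as $\Delta_0\to0$. Part (ii) covers attacks whose asymptotic duty cycle equals one. It relies on an exact model and exact measurements, whereas part (iii) allows disturbances and noise. □

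## 5. Conclusions

When DoS intervals have a minimum length and the sampling rate can be chosen, a holding actuator tolerates every duty cycle below one. The cost lies in the overshoot. As the duty cycle approaches one, the leading term of its logarithm depends on the process only through a controllability index, and static feedback attains it. A logic that does not know the attack comes arbitrarily close.

The optimality statements are asymptotic. We have not determined $\alpha_*$ for a fixed $\tau$, nor the exact coefficient of $\ln\ell$ for multi-input processes. Input saturation and output feedback are also left open.

## Appendix A. Construction of the gains

By the canonical form of Brunovský (1970), there are an invertible matrix $T$ and matrices $R,F$ such that

$$TA_1T^{-1}=A_0+B_0F,\qquad TB_1R=B_0.$$

Here $(A_0,B_0)$ is a direct sum of chains of integrators, each with its own input, and the longest chain has length $\nu$.

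For $\omega\ge1$, let $D_\omega$ be the diagonal matrix that multiplies a coordinate by $\omega^{k-1}$ when it lies $k$ integrations from its input. Then

$$D_\omega A_0D_\omega^{-1}=\omega A_0,\qquad D_\omega B_0=B_0,\qquad\|z\|\le\|D_\omega z\|\le\omega^{\nu-1}\|z\|.\tag{A.1}$$

**Proof of Lemma 2.** Choose $K_0$ such that all eigenvalues of $\Phi_0:=A_0+B_0K_0$ have real part less than $-2$. Define

$$|z|_0:=\|T^{-1}\|\sup_{t\ge0}e^{2t}\|e^{\Phi_0t}z\|,\qquad K_\omega:=R(\omega K_0D_\omega-F)T,\qquad V_\omega(z):=|D_\omega Tz|_0.$$

By (A.1),

$$(D_\omega T)(A_1+B_1K_\omega)(D_\omega T)^{-1}=\omega\Phi_0,$$

which gives the decay estimate in (10). The bounds on $V_\omega$ follow from (A.1) and the equivalence of $|\cdot|_0$ and $\|\cdot\|$, with $|z|_0\ge\|T^{-1}\|\|z\|$. Finally,

$$\|K_\omega z\|\le\|R\|\big(\omega\|K_0\|+\|F\|\big)\|D_\omega Tz\|,$$

which gives the remaining bound. ∎

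**Proof of Lemma 3.** Put $\zeta(\theta):=D_{1/\Delta}Tx_1(\Delta\theta)$ and $u(\Delta\theta)=\Delta^{-1}R\tilde u(\theta)$. By (A.1),

$$\frac{d\zeta}{d\theta}=\big(A_0+\Delta B_0FD_{1/\Delta}^{-1}\big)\zeta+B_0\tilde u.$$

The system matrix tends to $A_0$ as $\Delta\to0$.

A chain of $k$ integrators, sampled with period one, is reachable in $k$ steps. Indeed, if $\bar b$ is its sampled input vector, the vectors $(e^{A_0}-I)^j\bar b$, $0\le j<k$, form a triangular matrix with nonzero diagonal.

Hence the $\nu$-step reachability matrix of the sampled $\zeta$-system has full row rank in the limit. It therefore has a uniformly bounded right inverse for small $\Delta$. This yields $\nu$ values of $\tilde u$, linear in $\zeta(0)$ and bounded by a constant times $\|\zeta(0)\|$, that give $\zeta(\nu)=0$. The claim follows from $\|\zeta(0)\|\le\|T\|\Delta^{1-\nu}\|x_1(0)\|$. ∎

## Appendix B. Proofs

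We use the following consequence of Assumption 1 and variation of constants. If $\|u(t)\|\le ae^{-\beta t}+a'$ for all $t$, then

$$\|x_2(t)\|\le C_4\big[(\|x_2(0)\|+a)e^{-\beta t}+a'+\bar w\big].\tag{B.1}$$

**Proof of Lemma 1.** On a free interval, $\dot x=(A+BK)x+BK(\xi-x)$. By (5) and (7), for $s\le t$ in that interval,

$$V(x(t))\le e^{-\lambda(t-s)}V(x(s))+\sigma\mu\|BK\|\int_s^te^{-\lambda(t-r)}V(x(r))\,dr.$$

Gronwall's inequality gives $V(x(t))\le e^{-\omega(t-s)}V(x(s))$.

The sample held on $H_n$ is zero if $h_n=0$. Otherwise it satisfies $\|\xi-x(h_n)\|\le\sigma\|x(h_n)\|$, by (5) and continuity. So (8) applies on every $H_n$, and

$$V(x(t))\le\gamma^{n(0,t)}e^{\rho|\Xi(0,t)|-\omega|\Theta(0,t)|}V(x(0)).$$

All DoS intervals counted by $n(0,t)$, except possibly the last, are complete by time $t$. Hence $n(0,t)\le1+|\Xi(0,t)|/\tau_*$, and the bound on $x$ follows.

At free times, $\|u(t)\|\le(1+\sigma)\|K\|\|x(t)\|$. On $H_n$ the same holds with $x(h_n)$ in place of $x(t)$, and $E$ is nondecreasing there. This gives the bound on $u$. ∎

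**Proof of Theorem 1.** Apply Lemma 1 to $x_1$, with the constants in (11). By (12), the coefficient of $|\Xi(0,t)|$ in (9) is at most $\tau(\omega-\beta)$. By (2),

$$E(t)\le C_0C_1\omega^{2\nu-1}e^{\kappa\tau\omega}e^{-\beta t}.$$

The result follows from $\|K_\omega\|\le C_0^2\omega^\nu$, $\sigma\le1$ and (B.1). ∎

The proof of Theorem 2 needs two lemmas. Write $\partial$ for differentiation, and let $\chi$ be the characteristic polynomial of $A_1$. Let $\mathcal F$ be the space of real solutions of $\chi(\partial)\partial f=0$, with the norm

$$\|f\|_{\mathcal F}:=\max_{0\le j\le p}|f^{(j)}(0)|.$$

By the Cayley–Hamilton theorem, the output $y$ under any constant input belongs to $\mathcal F$.

**Lemma 4.** There is a positive function $M$, with $M(s)\to\infty$ as $s\to\infty$, such that

$$\max_{[s,s+\varepsilon]}|f|\ge\varepsilon^pe^{-\beta s}M(s)\,\|f\|_{\mathcal F}\qquad(f\in\mathcal F,\ s\ge0,\ 0<\varepsilon\le1).$$

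*Proof.* Write $\chi(z)=z^p+\chi_1z^{p-1}+\dots+\chi_p$. The function $g(\theta):=f(s+\varepsilon\theta)$ solves

$$g^{(p+1)}+\varepsilon\chi_1g^{(p)}+\dots+\varepsilon^p\chi_pg'=0.$$

Consider these equations for $\varepsilon\in[0,1]$, with initial data satisfying $\max_{j\le p}|g^{(j)}(0)|=1$. The quantity $\max_{[0,1]}|g|$ is continuous and positive on this compact family, so it is at least some $c_0>0$. By homogeneity,

$$\max_{[s,s+\varepsilon]}|f|\ge c_0\,\varepsilon^p\max_{j\le p}|f^{(j)}(s)|\ge\frac{c_0\,\varepsilon^p}{\|e^{-A_cs}\|_\infty}\,\|f\|_{\mathcal F},$$

where $A_c$ is the companion matrix of $z\chi(z)$. All eigenvalues of $A_c$ have real part greater than $-\beta$. Hence $M(s):=c_0e^{\beta s}/\|e^{-A_cs}\|_\infty$ tends to infinity. ∎

**Lemma 5.** Let $q$ be a monic polynomial of degree $\nu$. There is $C_q>0$ such that

$$|y(0)|\le C_q\Big(\max_{j<\nu}|y^{(j)}(W)|+\int_0^Wr^{\nu-1}|q(\partial)y(r)|\,dr\Big)$$

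whenever $0<W\le1$ and $y^{(\nu-1)}$ is absolutely continuous on $[0,W]$.

*Proof.* Let $g$ solve $q(\partial)g=0$ with $g^{(j)}(0)=0$ for $j\le\nu-2$ and $g^{(\nu-1)}(0)=1$. Variation of constants, backwards from $W$, gives

$$y(0)=\bar y(0)-\int_0^Wg(-r)\,q(\partial)y(r)\,dr.$$

Here $\bar y$ is the solution of $q(\partial)\bar y=0$ whose derivatives of order less than $\nu$ agree with those of $y$ at $W$. The first term is bounded by a constant times the largest of these derivatives, uniformly in $W\le1$. Also, $|g(-r)|$ is bounded by a constant times $r^{\nu-1}$ on $[0,1]$. ∎

**Proof of Theorem 2.** Both bounds use the following fact:

$$\omega=\frac{\nu\ell+O(\ln\ell)}{(\tau-1)\tau_*}\quad\Longrightarrow\quad\ln\omega=\ell+\ln\ell+\ln\frac\nu{\tau_*}+o(1).\tag{B.2}$$

*Upper bound.* Condition (12) is equivalent to

$$(\tau-1)\tau_*\omega\ge\tau_*(\tau\beta+\rho)+\ln C_1+\nu\ln\omega.$$

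By (B.2), it holds for $\tau$ near $1$ with

$$\omega=\frac{\nu\ell+\nu\ln\ell+C}{(\tau-1)\tau_*},$$

provided the constant $C$ is large enough. Theorem 1 then gives $\ln\alpha=\kappa\omega+O(\ell)$. This is the upper bound in (13) and (14).

*Lower bound.* Let a causal controller ensure (4) for all sequences satisfying (2) and (3), with $\eta=1$ and $\tau_D=\tau_*$. Take $x_1(0)=c^\top$ and $x_2(0)=0$, so that $y(0)=\|x(0)\|=1$. We construct an attack in five steps.

*Step 1: the effect of freezing the input.* At a continuity point $t$ of $u$, define

$$f_t(s):=ce^{A_1s}x_1(t)+cG(s)u(t).$$

This is the output after $s$ time units of a DoS interval starting at $t$. We have $f_t\in\mathcal F$ and, by the choice of $c$, $f_t^{(j)}(0)=y^{(j)}(t)$ for $j\le\nu$. We claim that

$$\varphi(t):=\max_{s\in[\tau_*,\tau_*+\varepsilon]}|f_t(s)|\ \ge\ b\,|q(\partial)y(t)|,\qquad b:=b_0\ell^{-m},\tag{B.3}$$

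for the following choices, in which $q$ is monic of degree $\nu$ and neither $q$ nor $b_0>0$ depends on $\tau$.

- In general, take $\varepsilon=1/\ell$, $m=p$ and $q(z)=z^\nu$. For $\ell\ge1$, (B.3) follows from Lemma 4 and $\nu\le p$, with $b_0=e^{-\beta\tau_*}M(\tau_*)$.
- If $u$ is scalar and $cG(\tau_*)\ne0$, take $\varepsilon=0$ and $m=0$. Here $p=\nu$, and the rows $cA_1^j$, $j<\nu$, form a basis. So $x_1$ is a linear function of $y,\dots,y^{(\nu-1)}$, while $y^{(\nu)}=cA_1^\nu x_1+cA_1^{\nu-1}B_1u$. Eliminating $x_1$ and $u$ gives

$$f_t(\tau_*)=\frac{cG(\tau_*)}{cA_1^{\nu-1}B_1}\,q(\partial)y(t)$$

for some monic $q$ of degree $\nu$. Take $b_0$ to be the modulus of the fraction.

*Step 2: constants.* Fix $S\ge\tau_*$ with $M(S)\ge4C_q$, and put

$$\delta:=\frac1{4C_q(\nu-1)!},\qquad W:=(\tau-1)(S+1),\qquad\omega:=\frac{\nu\ell+(\nu-m)\ln\ell-C}{(\tau-1)\tau_*}.$$

Choose the constant $C>\nu/\tau_*-\ln(\delta b_0)-\nu\ln(\nu/\tau_*)$. By (B.2) and $\varepsilon\le1/\ell$, for all $\tau$ near $1$,

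$$\ln(\delta b\omega^\nu)\ge\omega(\tau-1)(\tau_*+\varepsilon).\tag{B.4}$$

For $\tau$ near $1$ we also have $\omega>0$, $\varepsilon\le1$, $W\le\min\{1,\kappa/2\}$ and $8C_qW^\nu\le b$. None of these choices depends on the controller.

Define the threshold

$$\psi(r):=\max\{2,\ \delta b\omega^\nu e^{-\omega r}\}.$$

It satisfies

$$\frac1b\int_0^Wr^{\nu-1}\psi(r)\,dr\le\frac{2W^\nu}b+\delta(\nu-1)!\le\frac1{2C_q}.\tag{B.5}$$

*Step 3: one round.* Round $k$ starts at time $a_k$, with $a_0=0$. It consists of a free interval of length $r_k>0$ followed by a DoS interval of length $s_k$, so that $a_{k+1}=a_k+r_k+s_k$. Put

$$y_k:=|y(a_k)|,\qquad Y_k:=\ln(e^{\beta a_k}y_k).$$

Suppose that $y_k>0$. Consider the trajectory generated by the DoS intervals already chosen, with no further DoS. By causality, adding a DoS interval does not alter this trajectory before that interval starts. There are two cases.

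(a) There is $r\in\,]0,W[$ such that $u$ is continuous at $a_k+r$ and $\varphi(a_k+r)\ge\psi(r)y_k$. Take $r_k=r$, and let $s_k\in[\tau_*,\tau_*+\varepsilon]$ attain the maximum in (B.3). Then $y_{k+1}\ge\psi(r_k)y_k$. By (B.4),

$$\ln\psi(r_k)\ge\max\big\{\ln2,\ \omega[(\tau-1)s_k-r_k]\big\}.$$

(b) There is no such $r$. By (B.3), $|q(\partial)y(a_k+r)|\le\psi(r)y_k/b$ for almost all $r\in[0,W]$. Lemma 5 and (B.5) give

$$\max_{j<\nu}|y^{(j)}(a_k+W)|\ge\frac{y_k}{2C_q}.$$

Take $r_k=W$. During the ensuing DoS interval the output is a function $f\in\mathcal F$. The derivatives of $y$ of order less than $\nu$ are continuous, so $\|f\|_{\mathcal F}\ge y_k/(2C_q)$. By Lemma 4, applied on $[S,S+1]$, there is $s_k$ in that interval with

$$y_{k+1}=|f(s_k)|\ge2e^{-\beta S}y_k.$$

Hence $Y_{k+1}-Y_k\ge\ln2$. Moreover, $(\tau-1)s_k-r_k\le0$.

In both cases $y_{k+1}>0$, $s_k\ge\tau_*$, $(\tau-1)s_k\le W$, and

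$$Y_{k+1}-Y_k\ge\max\big\{\ln2,\ \omega[(\tau-1)s_k-r_k]\big\}.\tag{B.6}$$

*Step 4: admissibility.* Define

$$Q_0:=0,\qquad Q_{k+1}:=\max\{0,\ Q_k+(\tau-1)s_k-r_k\}.$$

Play round $k$ if $Q_k\le\kappa-2W$, and stop otherwise. Every round played then has $Q_{k+1}\le\kappa-W$.

Consider the DoS sequence produced by any finite number of rounds, and the quantity

$$\tau|\Xi(s,t)|-(t-s)=(\tau-1)|\Xi(s,t)|-|\Theta(s,t)|.$$

Its maximum over $s\le t$ is attained when $s$ is the start of the DoS interval of some round $i$, and $t$ is the end of that of some round $k\ge i$. There it equals

$$(\tau-1)s_i+\sum_{j=i+1}^k\big[(\tau-1)s_j-r_j\big]\le W+Q_{k+1}\le\kappa\le\tau\kappa.$$

So the sequence satisfies the duration bound in (3). Since its intervals last at least $\tau_*$, it satisfies (2) and the frequency bound as well.

*Step 5: conclusion.* By Step 4 and (4), $Y_k\le\ln\alpha$ for every $k$ reached. Since $Y_0=0$, induction on (B.6) gives

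$$Y_k\ge k\ln2,\qquad Y_k\ge\omega Q_k.$$

By the first inequality, the construction stops at some finite $k$. At that point $Q_k>\kappa-2W$, and the second inequality gives

$$\ln\alpha\ge\omega(\kappa-2W)=\kappa\omega-O(\ell).$$

With $m=p$ this is the lower bound in (13). With $m=0$ it is the lower bound in (14). ∎

**Proof of Proposition 1.** Prolong each $H_n$ up to the first multiple of $\Delta$ that is not smaller than $h_n+\tau_n$. Merge the intervals that touch or overlap. The new intervals last at least $\tau_*$ and contain no successful attempt.

At any time outside them, the latest attempt was successful. Hence (15) gives (5) there, with $\sigma=\sigma_\omega$.

Each prolongation is shorter than $\Delta$ and follows a complete DoS interval. So the new sequence satisfies (2) with $\kappa(1+\Delta/\tau_*)$ and $\tau/(1+\Delta/\tau_*)$ in place of $\kappa$ and $\tau$. Apply Theorem 1, noting that the product of these two parameters is still $\kappa\tau$. ∎

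**Proof of Theorem 3.** The frequency bound in (3) holds in all three parts, with $\eta=1$ and $\tau_D=\tau_*$ in (i) and (ii). Put

$$\kappa_0:=2(\nu+1)\Delta_0\Big(1+\eta+\frac1{\tau_D}\Big),$$

which agrees with the value in the statement for those two parts.

*Step 1: length of a cycle.* We adapt the counting argument of Feng and Tesi (2017b, Remark 4) to a varying period. Suppose that a cycle starts at $s$ and has not ended before $t$.

The free part of stage $j$ within $[s,t[$ consists of at most $1+\eta+2^j/\tau_D$ intervals. Each has length at most $(\nu+1)\Delta_j$. Otherwise it would contain $\nu+1$ consecutive successful attempts, and the cycle would have ended. Therefore

$$|\Theta(s,t)|\le\sum_{j\ge0}\Big(1+\eta+\frac{2^j}{\tau_D}\Big)\frac{(\nu+1)\Delta_0}{2^j(j+1)^2}\le\kappa_0.\tag{B.7}$$

If also $|\Xi(s,t)|\le\kappa+(t-s)/\tau$, then

$$t-s\le L:=\frac{\tau(\kappa+\kappa_0)}{\tau-1}.$$

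Thus every cycle lasts at most $L$ in (iii), and the first cycle does so in (i). In (ii), let $L$ instead be any time with $|\Theta(0,L)|>\kappa_0$. By (B.7), the first cycle again ends by time $L$.

A cycle of length at most $L$ visits only stages with $2^j\le L+1$. It therefore has at most $J:=1+\log_2(L+1)$ stages, and its periods are at least the value $\Delta_{\min}$ in (16).

*Step 2: growth within a cycle.* Consider such a cycle, starting at $s$. Call a successful attempt with $i=0$ a *restart*. A restart is either the first attempt of a stage or immediately follows a failed attempt. In the second case, the DoS interval containing the failed attempt is over by the restart, so different restarts correspond to different DoS intervals. The number of restarts is thus at most

$$N:=J+1+\eta+\frac L{\tau_D}.$$

Before the first restart, $u=0$. From a restart at time $r$ until the next restart, or the end of the cycle, every value applied has the form $\Gamma_i(\Delta_j)\hat x_1(r)$. On this interval, therefore,

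$$\|u\|\le C_3\Delta_{\min}^{-\nu}(\|x_1(r)\|+\bar w).$$

Variation of constants gives, for some $C_5\ge1$,

$$\|x_1(t)\|+\|u(t)\|+\bar w\le C_5\Delta_{\min}^{-\nu}e^{\rho(t-r)}(\|x_1(r)\|+\bar w).$$

The same holds before the first restart, with $r=s$. Since $x_1$ is continuous, we may multiply these estimates. Throughout the cycle,

$$\|x_1(t)\|+\|u(t)\|\le\Lambda(\|x_1(s)\|+\bar w),\qquad\Lambda:=e^{\rho L}\big(C_5\Delta_{\min}^{-\nu}\big)^{N+1}.\tag{B.8}$$

*Step 3: between cycles.* The last $\nu+1$ attempts of a cycle are successful and belong to one stage. They apply the sequence of Lemma 3 to $\hat x_1(r)$, where $r$ is the last restart, and then set $u=0$. At the end of the cycle, $x_1$ thus equals $-e^{A_1\nu\Delta_j}v_1(r)$ plus the response to $d$ over a time $\nu\Delta_j\le\nu$. Here $v_1$ is the noise on $x_1$.

At each later check that does not start a cycle, $\hat x_1=0$, so $\|x_1\|\le\bar w$. The checks are $\Delta_0\le1$ apart, and $u=0$ between them. Hence $\|x_1\|\le C_6\bar w$ between cycles and at the start of every cycle after the first.

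If $\bar w=0$, then $x_1$ and $u$ vanish after the first cycle, and no other cycle starts. This is why (i) and (ii) need only the bound on the first cycle.

*Step 4: conclusion.* In all three parts, (B.8) and Step 3 give

$$\|x_1(t)\|+\|u(t)\|\le\Lambda e^{\beta L}e^{-\beta t}\|x_1(0)\|+\Lambda(1+C_6)\bar w\qquad(t\ge0).$$

Together with (B.1), this proves the stability claims, with $\alpha=C_7\Lambda e^{\beta L}$. All attempts are separated by at least $\Delta_{\min}$, since cycles are separated by at least $\Delta_0$.

Finally, in (i), as $\tau\downarrow1$,

$$L=\frac{\kappa+\kappa_0}{\tau-1}+O(1),\qquad N=\frac L{\tau_*}+O(\ell),\qquad\ln\frac1{\Delta_{\min}}=\ell+2\ln\ell+O(1).$$

Substitution into $\ln\alpha$ gives (17). ∎
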